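\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title[Modified MME for Generalized Asymmetric Laplace]{Modified Method of Moments\\ for Generalized Asymmetric Laplace Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fischer, Gaunt and Sarantsev estimated symmetric variance-gamma distributions from their first two absolute moments, and asked how to treat the asymmetric case. We answer this question. The mean, the mean absolute deviation and the two semivariances determine all four parameters, and we find the exact range of these moments. The resulting estimators exist with probability exponentially close to one, and are consistent and asymptotically normal for all parameter values. One linear correction by further one-sided moments makes them asymptotically efficient. When the Fisher information for location is infinite, the corrected estimators attain the bound that would apply if the location were known.

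\vspace{3mm}

\noindent{\bf Keywords:} Variance-gamma distribution; method of moments; semivariance; asymptotic efficiency
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The variance-gamma family}
A random variable $X$ has a {\it variance-gamma} (VG), or {\it generalized asymmetric Laplace}, distribution with parameter $\theta=(a,b,c,m)\in\Theta:=(0,\infty)^2\times\R^2$ if
\[
\E[e^{i\omega X}]=e^{im\omega}\left[1+ic\omega+b\omega^2/2\right]^{-a}.
\]
These laws have been used to model asset returns since \cite{MS}; the facts recalled here can be found in \cite{Review,Book}. The distribution is symmetric exactly when $c=0$. It is the mixture of $\mathcal N(m-cG,bG)$ over $G\sim\Gamma(a,1)$. It is also the law of a {\it gamma difference}:
\begin{equation}\label{eq:difference}
X=m+uG_1-vG_2,\qquad u,v>0,\quad v-u=c,\quad 2uv=b,
\end{equation}
where $G_1,G_2\sim\Gamma(a,1)$ are independent. With $\nu=a-1/2$ and $\alpha=\sqrt{c^2+2b}/b$, the density is
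\begin{equation}\label{eq:density}
p_\theta(x)=\sqrt{\frac2{\pi b}}\,\frac{e^{-c(x-m)/b}}{\Gamma(a)}\left(\frac{|x-m|}{\alpha b}\right)^{\nu}K_\nu(\alpha|x-m|),
\end{equation}
where $K_\nu$ is the modified Bessel function of the second kind. We want to estimate $\theta$ from an i.i.d.\ sample $X_1,\ldots,X_N$.

\subsection{Estimation methods}
For $a\le1/2$ the density is infinite at $m$. The likelihood is therefore unbounded on $\Theta$ for every sample, and maximum likelihood estimation has to be restricted or altered. One alteration is the leave-one-out likelihood of Podg\'orski and Wallin \cite{PW}, which estimates the location of an unbounded density at a rate faster than $N^{-1/2}$. Other methods are surveyed in \cite[Section 3]{Review}.

\subsection{Moment estimators}
Classic method of moments estimation (MME) matches the first four moments; see \cite{MS,TS}. Its limiting variances involve moments up to order eight and can be large. For $c=0$, Fischer, Gaunt and Sarantsev \cite{FGS} proposed a {\it modified} MME which matches the mean, the mean absolute deviation and the variance. Their main result \cite[Theorem 8]{FGS} is that these estimators of $(a,b,m)$ are consistent and asymptotically normal. They also showed that the estimators exist with probability at least $1-C/N$, and in their Section 4 they left the case $c\ne0$ open.

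Bibinger, Gr\"uber and Jirak \cite{BGJ} recently used the same absolute moments for dependent high-frequency data, again with a symmetric distribution. For $c\neq0$, absolute moments have been expressed as series of Bessel and Lommel functions by Gaunt \cite{Gaunt}, and through Kamp\'e de F\'eriet functions by Gaunt and Sutcliffe \cite{GS}. These formulas compute the moments from the parameters. We know of no earlier result showing that, when $c$ is unknown, the parameters can be recovered from such moments of order at most two.

\subsection{Contributions}
We strengthen \cite[Theorem 8]{FGS} in two directions.

First, we remove the symmetry assumption. We split the variance into upper and lower semivariances, and prove that the resulting moment map is a diffeomorphism of $\Theta$ onto an explicit set (Theorem~\ref{thm:inverse}). This gives consistent and asymptotically normal estimators of all four parameters (Theorem~\ref{thm:clt}), which exist with probability at least $1-Ce^{-N/C}$. If the data happen to be symmetric, the estimators of $a$ and $b$ have the same limiting covariance as in \cite{FGS}, although $c$ is no longer known.

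Second, we lower the limiting covariance to the Cram\'er--Rao bound (Theorem~\ref{thm:efficient}). This covers all $a>0$, including unbounded densities. In the setting of \cite{FGS}, it strictly reduces each of the three limiting variances for all parameter values (Corollary~\ref{cor:strict}).

Several ideas in the proofs are borrowed. Differentiating a gamma convolution in its weights produces densities with extra exponential summands; this device appears in \cite{BDHP,SB}, and is combined with log-concavity in \cite{Yu}. The correction in Section~\ref{sec3} is a one-step form of Hansen's generalized method of moments \cite{Hansen}. That a growing number of moments yields efficiency is known for regular models \cite{GT,Newey}. For the nonregular case we adapt Huber's variational description of Fisher information \cite[Chapter 4]{Huber}.

\subsection{Organization}
Section~\ref{sec2} develops the modified MME for the four-parameter family, and Section~\ref{sec3} its efficient version. Section~\ref{sec4} lists the questions that remain. All proofs are collected in Appendix~\ref{appendix}.

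\section{Modified Method of Moments in the Asymmetric Case}\label{sec2}

\subsection{Main idea}
Let $\mu=\E X=m-ac$ and $Y=X-\mu$. Write $y_\pm=\max(\pm y,0)$, and let $V_\pm=\E[Y_\pm^2]$ be the {\it semivariances}. We match $\mu$ and
\[
A=\E|Y|,\qquad V=V_++V_-=a(u^2+v^2),\qquad D=V_+-V_-=\E\big[Y|Y|\big].
\]
Let $E_1,E_2$ be standard exponential variables, independent of each other and of $Y$, and put
\[
W=Y+uE_1-vE_2.
\]
By \eqref{eq:difference}, $W$ is VG with parameter $(a+1,b,c,ac)$. Denote its density by $h$.

\begin{lemma}\label{lemma:formulas}
For every $\theta\in\Theta$,
\begin{equation}\label{eq:AD}
A=2Vh(0)+abc\,h'(0),\qquad D=V\big(2\PP(W>0)-1\big)-abc\,h(0).
\end{equation}
\end{lemma}

The density $h$ is log-concave for every $a>0$, even when $p_\theta$ is unbounded. It turns out that the Jacobian of the moment map can also be written in terms of $h$, and that log-concavity fixes its sign.

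To remove location and scale, let $s=(u^2-v^2)/(u^2+v^2)\in(-1,1)$. Then $(a,s,V,\mu)$ are smooth coordinates on $\Theta$, with
\begin{equation}\label{eq:back}
b=\frac Va\sqrt{1-s^2},\qquad c=\sqrt{\frac V{2a}}\left(\sqrt{1-s}-\sqrt{1+s}\right),\qquad m=\mu+ac.
\end{equation}
The ratios $r(a,s)=A/\sqrt V$ and $d(a,s)=D/V$ depend only on $a$ and $s$. At the endpoint $s=1$, which is a gamma distribution, they become
\begin{equation}\label{eq:gamma}
\gamma(a)=\frac{2a^{a-1/2}e^{-a}}{\Gamma(a)},\qquad \delta(a)=\frac2{\Gamma(a+1)}\int_a^\infty x^ae^{-x}\dd x-1.
\end{equation}
We shall see that $\delta$ decreases strictly from $1$ to $0$. Set $\delta^{-1}(0)=\infty$ and $\gamma(\infty)=\sqrt{2/\pi}$, and define $\rho(d)=\gamma(\delta^{-1}(|d|))$ for $|d|<1$.

\begin{thm}\label{thm:inverse}
The map $(a,s)\mapsto(r,d)$ is a $C^1$ diffeomorphism of $(0,\infty)\times(-1,1)$ onto
\[
\mathcal O=\{(r,d):\ |d|<1,\ 0<r<\rho(d)\}.
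\]
More precisely, $d(a,s)$ is strictly increasing in $s$. For $|d_0|<1$, the equation $d(a,s)=d_0$ has a solution $s=s(a)$ exactly when $a<\delta^{-1}(|d_0|)$, and on this interval $r(a,s(a))$ increases strictly from $0$ to $\rho(d_0)$.

Consequently, $\theta\mapsto(\mu,A,V,D)$ is a $C^1$ diffeomorphism of $\Theta$ onto the subset of $\R^4$ where $V>0$ and $(A/\sqrt V,D/V)\in\mathcal O$.
\end{thm}

\begin{rmk}
The case $d_0=0$ is \cite[Lemma 5]{FGS}. In general, the theorem shows that the moment equations can be solved by two nested bisections, with no starting value to choose.
\end{rmk}

\subsection{General case}
Define the empirical moments
\[
\hat A=\frac1N\sum_{i=1}^N|X_i-\overline X|,\quad
\hat V=\frac1N\sum_{i=1}^N(X_i-\overline X)^2,\quad
\hat D=\frac1N\sum_{i=1}^N(X_i-\overline X)|X_i-\overline X|.
\]
Call the sample {\it feasible} if $\hat V>0$ and $(\hat A/\hat V^{1/2},\hat D/\hat V)\in\mathcal O$. In this case, let $\hat\theta=(\hat a,\hat b,\hat c,\hat m)$ be the unique parameter with moments $(\overline X,\hat A,\hat V,\hat D)$. Otherwise, let $\hat\theta$ be any fixed point of $\Theta$.

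\begin{thm}\label{thm:clt}
For every $\theta\in\Theta$, we have $\hat\theta\to\theta$ almost surely, and
\[
\sqrt N(\hat\theta-\theta)\to_d\mathcal N_4(0,\Sigma),\qquad \Sigma=J^{-1}\Omega(J^{-1})^T.
\]
Here $J$ is the Jacobi matrix of $\theta\mapsto(\mu,A,V,D)$, and $\Omega$ is the covariance matrix of
\[
\zeta=\big(Y,\ \ |Y|-A-\E[\sgn Y]\,Y,\ \ Y^2-V,\ \ Y|Y|-D-2AY\big)^T.
\]
\end{thm}

\begin{lemma}\label{lemma:feasible}
For every $\theta\in\Theta$ there is a $C>0$ such that the sample is feasible with probability at least $1-Ce^{-N/C}$.
\end{lemma}

\begin{rmk}
The estimators of \cite{FGS} exist when $0<\hat A/\hat V^{1/2}<\sqrt{2/\pi}$. Every feasible sample satisfies this condition, so Lemma~\ref{lemma:feasible} also improves the bound $1-C/N$ of \cite[Lemma 9]{FGS}.
\end{rmk}

\subsection{Symmetric case}
Suppose that $c=0$, but all four parameters are estimated. As in \cite{FGS}, let
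\[
L(a)=-\ln r(a,0)=\tfrac12\ln(\pi a/2)+\ln\Gamma(a)-\ln\Gamma(a+1/2).
\]

\begin{cor}\label{cor:symmetric}
If $c=0$, then $\Sigma$ is block diagonal, with blocks for $(a,b)$ and $(c,m)$. The first block is the limiting covariance matrix of the estimators of $(a,b)$ in \cite[Theorem 8]{FGS}. With $\Lambda=e^{2L(a)}$, the entries are
\begin{align*}
\Sigma_{aa}&=\frac{\Lambda-3/2-1/(4a)}{L'(a)^2}, & \Sigma_{cc}&=b(a+1)(3\Lambda-4),\\
\Sigma_{ab}&=\frac b{2aL'(a)}-\frac ba\Sigma_{aa}, & \Sigma_{cm}&=a\Sigma_{cc}-b,\\
\Sigma_{bb}&=b^2\Big(2+\frac3a-\frac1{a^2L'(a)}+\frac{\Sigma_{aa}}{a^2}\Big), & \Sigma_{mm}&=a^2\Sigma_{cc}-ab.
\end{align*}
\end{cor}

\begin{exm}
The third central moment is $-ac(2c^2+3b)$. At $c=0$, the classic MME of $c$ therefore has influence function $(3VY-Y^3)/(3V)$ and limiting variance $b(2a+5)(a+2)/(3a)$. For $a=b=1$ and $c=0$, the limiting variances are as follows; the values $132$ and $153$ are from \cite[Example 1]{FGS}.
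\[
\begin{array}{l|cccc}
 & \hat a&\hat b&\hat c&\hat m\\ \hline
\text{classic MME}&132&153&7&6\\
\text{modified MME}&19.3&33.1&4&3
\end{array}
\]
(Example 2 of \cite{FGS} gives larger values than $19.3$ and $33.1$, because it uses the second moments of $(|Y|,Y^2)$ in place of their covariances.) The advantage does not hold for all shapes. As $a\to\infty$, we have $\Sigma_{cc}/V\to3\pi/2-4\approx0.71$, while the classic ratio tends to $2/3$. This is one reason for the correction in the next section.
\end{exm}

\section{Efficient Modified Method of Moments}\label{sec3}

\subsection{The information bound}
Let $I_0$ be the $3\times3$ Fisher information matrix for $(a,b,c)$ when $m$ is known. The information for $m$ is finite exactly when $a>3/4$, as we check in the Appendix. In that case, let $I$ be the full $4\times4$ information matrix. Define
\[
\Sigma_*=\begin{cases}I^{-1},&a>3/4,\\ \diag(I_0^{-1},0),&0<a\le3/4.\end{cases}
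\]
In the first case, this is the Cram\'er--Rao bound. In the second, it is the Cram\'er--Rao bound for a statistician who is told the value of $m$.

\subsection{The corrected estimators}
For $k\ge2$, let
\[
g_k(y)=(y_+,y_-,y_+^2,y_-^2,\ldots,y_+^k,y_-^k)^T,\qquad T_k(\theta,z)=\E_\theta[g_k(X-z)].
\]
Each entry of $T_k$ is a single integral of an elementary function; see \eqref{eq:inversion}. Let $J_k(\theta)$ be the $2k\times4$ matrix $\partial_\theta T_k(\theta,z)$, evaluated at $z=\mu(\theta)$, and let $\Omega_k(\theta)$ be the covariance matrix of $g_k(Y)$. Put
\[
\Sigma_k=(J_k^T\Omega_k^{-1}J_k)^{-1},\qquad U_k=\Sigma_kJ_k^T\Omega_k^{-1};
\]
we prove below that the inverses exist. The corrected estimator is
\begin{equation}\label{eq:corrected}
\hat\theta_k=\hat\theta+U_k(\hat\theta)\bigg[\frac1N\sum_{i=1}^Ng_k(X_i-\overline X)-T_k(\hat\theta,\overline X)\bigg].
\end{equation}
It requires no further root finding and never evaluates the likelihood. For a feasible sample, the bracket vanishes when $k=2$, so that $\hat\theta_2=\hat\theta$.

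\begin{thm}\label{thm:efficient}
Let $\theta\in\Theta$.
\begin{enumerate}
\item For fixed $k\ge2$, we have $\sqrt N(\hat\theta_k-\theta)\to_d\mathcal N_4(0,\Sigma_k)$. In the positive semidefinite order, $\Sigma=\Sigma_2\ge\Sigma_3\ge\cdots$, and $\Sigma_k\to\Sigma_*$.
\item If $k_N\to\infty$ and $k_N\ln k_N=o(\ln N)$, for example if $k_N=2+\lfloor\sqrt{\ln N}\rfloor$, then
\[
\sqrt N(\hat\theta_{k_N}-\theta)\to_d\mathcal N_4(0,\Sigma_*).
\]
\end{enumerate}
\end{thm}

If it is known that $c=0$, we delete the $c$-column of $J_k$ and start the correction from $(\hat a,\hat b,0,\overline X)$. This allows a comparison with \cite{FGS} in its own model.

\begin{cor}\label{cor:strict}
Let $c=0$, and take $k_N$ as in Theorem~\ref{thm:efficient}(2). For all $a,b>0$, the corrected estimators of $a$ and $b$ have strictly smaller limiting variances than those of \cite[Theorem 8]{FGS}, whether or not $c$ is known. If $c$ is known, the same is true for $m$: the limiting variance $ab$ is replaced by $1/I_{mm}<ab$ for $a>3/4$, and by $0$ for $a\le3/4$.
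\end{cor}

\section{Conclusion and Further Research}\label{sec4}

One-sided moments of order at most two suffice to estimate every variance-gamma distribution. The moment equations have at most one solution, and an explicit inequality tells us whether they have one. A linear correction then removes the loss of efficiency.

Two questions remain. For $a\le3/4$, Theorem~\ref{thm:efficient} shows that the error in $m$ is $o_P(N^{-1/2})$, but it does not give the exact rate, and we do not claim that this rate is optimal. Also, our results on variances are asymptotic. We have not run simulations, and the best choice of $k$ for a given sample size is open.

\appendix

\section{Proofs}\label{appendix}

Fix $0<\tau<1/u$, and write $\mathcal I[F](x)=(2\pi i)^{-1}\int_{\tau+i\R}F(t)e^{-tx}\dd t$. Let
\[
Q(t)=(1-ut)(1+vt),\qquad M(t)=\E[e^{tY}]=e^{act}(1-ut)^{-a}(1+vt)^{-a}.
\]
For integers $j\ge1$ we have $y_+^j=j!\,\mathcal I[t^{-j-1}](-y)$, and the integral converges absolutely. By Fubini's theorem,
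\begin{equation}\label{eq:inversion}
\E[(Y-x)_+^j]=j!\,\mathcal I[M/t^{j+1}](x).
\end{equation}
The moment generating function $M/Q$ of $W$ is integrable on the line $\tau+i\R$, so $h=\mathcal I[M/Q]$. These formulas remain valid in the gamma case $v=0$, where $b=0$.

We first record the regularity that we need. The symbol $\beta_k$ stands for a bound $\exp(Ck\ln k)$, $k\geq2$, where $C$ depends only on the true $\theta$ and may change from line to line.

\begin{lemma}\label{lemma:regular}
Fix $\theta\in\Theta$, and let $\eta=\min(a,1)/2$.
\begin{enumerate}
\item On a ball around $(\theta,\mu)$ which does not depend on $k$, the function $T_k$ is $C^1$. There $T_k$, its gradient, and the $\eta$-H\"older constant of its gradient are bounded by $\beta_k$.
\item Let $Z_k(z)=N^{-1}\sum_ig_k(X_i-z)-T_k(\theta,z)$. Along any deterministic sequence $k=k_N$,
\[
Z_k(\mu)=O_P(\beta_kN^{-1/2}),\qquad Z_k(\overline X)-Z_k(\mu)=O_P(\beta_kN^{-3/4}).
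\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:regular}]
(1) Choose the ball so small that one $\tau$ works on its closure and the shape parameter stays above $a/2$. Consider $F=M(t)e^{(\mu-z)t}$ as a function of the parameters and $z$. On the line of integration $|F|\le C|t|^{-a}$, and the first and second derivatives of $\ln F$ are $O(|t|)$. Hence $|\nabla F|\le C|t|^{1-a}$ and $|\nabla^2F|\le C|t|^{2-a}$. By interpolation, the $\eta$-H\"older constant of $\nabla F$ is at most $C|t|^{1-a+\eta}$. Now $|t|^{-j-1}\le\tau^{1-j}|t|^{-2}$, and $|t|^{-1-a+\eta}$ is integrable. We may therefore differentiate \eqref{eq:inversion} under the integral, and we get the bound $Cj!\,\tau^{-j}$ for the entry $\E(X-z)_+^j$. For the negative parts, replace $X$ by $-X$.

(2) Since $Y$ has an exponential moment, $\E(1+|Y|)^{2k}\le\beta_k$. Chebyshev's inequality gives the first claim. The function $Z_k$ is absolutely continuous, and $-Z_k'(z)$ is the centered average of the $g_k'(X_i-z)$. Thus $\E|Z_k'(z)|\le\beta_kN^{-1/2}$ for $|z-\mu|\le1$. With probability tending to one, $|\overline X-\mu|\le N^{-1/4}$, and then
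\[
|Z_k(\overline X)-Z_k(\mu)|\le\int_{|z-\mu|\le N^{-1/4}}|Z_k'(z)|\dd z.
\]
The right-hand side has expectation at most $\beta_kN^{-3/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:formulas}]
We have
\[
\frac{M'(t)}{M(t)}=at\left(\frac{u^2}{1-ut}+\frac{v^2}{1+vt}\right)=\frac{t(V-abct/2)}{Q(t)}.
\]
Take $x=0$ in \eqref{eq:inversion} and integrate by parts. The boundary terms vanish, and we get
\[
\frac A2=\mathcal I[M'/t](0)=Vh(0)+\frac{abc}2h'(0),\qquad
V_+=\mathcal I[M'/t^2](0)=V\,\PP(W>0)-\frac{abc}2h(0).
\]
Here we used $\mathcal I[tM/Q]=-h'$ and $\mathcal I[M/(tQ)](0)=\int_0^\infty h$. Finally, $D=2V_+-V$. For $v=0$ the same argument applies, with the terms containing $b$ absent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Normalize $V=1$, so that $u^2=(1+s)/(2a)$ and $v^2=(1-s)/(2a)$. By Lemma~\ref{lemma:regular}, $r$ and $d$ are $C^1$ for $|s|<1$. They are continuous for $|s|\le1$, because the law of $Y$ is weakly continuous in $(a,s)$ and has locally bounded fourth moment. By reflection, $r$ is even and $d$ is odd in $s$. With
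\[
\Psi(x)=\E[(Y-x)_+^2]=2\,\mathcal I[M/t^3](x),
\]
we have $d=2\Psi(0)-1$ and $r=-\Psi'(0)$.

\smallskip
{\it Step 1. The derivatives.} Write
\[
\ln M(t)=at^2\int_{-v}^u\frac{|\xi|}{1-\xi t}\dd\xi.
\]
Since $u\,\partial_su=-v\,\partial_sv=1/(4a)$,
\begin{equation}\label{eq:ds}
\partial_s\ln M=\frac{t^2}4\left(\frac1{1-ut}-\frac1{1+vt}\right)=\frac{(u+v)t^3}{4Q}.
\end{equation}
Since $\partial_au=-u/(2a)$ and $\partial_av=-v/(2a)$,
\begin{align*}
\partial_a\ln M&=t^2\left[\int_{-v}^u\frac{|\xi|}{1-\xi t}\dd\xi-\frac{u^2}{2(1-ut)}-\frac{v^2}{2(1+vt)}\right]\\
&=\frac{t^3}Q\left[-\int_0^u(u-\xi)\frac{\xi(1+vt)}{1-\xi t}\dd\xi+\int_{-v}^0(\xi+v)\frac{-\xi(1-ut)}{1-\xi t}\dd\xi\right].
\end{align*}
For the second line we used $u^2/2=\int_0^u\xi\dd\xi$ and $v^2/2=\int_{-v}^0|\xi|\dd\xi$. Now substitute
\[
\frac{\xi(1+vt)}{1-\xi t}=\frac{\xi+v}{1-\xi t}-v,\qquad \frac{-\xi(1-ut)}{1-\xi t}=\frac{u-\xi}{1-\xi t}-u.
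\]
With $w(\xi)=(u-\xi)(\xi+v)$ and $\kappa=uv(u-v)/2$, this gives
\begin{equation}\label{eq:da}
\partial_a\ln M=\frac{t^3}Q\left[\kappa-\int_{-v}^u\frac{\sgn(\xi)w(\xi)}{1-\xi t}\dd\xi\right].
\end{equation}
The function $M/(Q(1-\xi t))$ is the moment generating function of $W+\xi E$, where $E$ is an independent standard exponential variable. Thus \eqref{eq:ds} and \eqref{eq:da} yield $\partial_s\Psi=(u+v)h/2$ and $\partial_a\Psi=2(\kappa h-H)$, where
\[
H(x)=\int_{-v}^u\sgn(\xi)w(\xi)\int_0^\infty h(x-\xi y)e^{-y}\dd y\dd\xi.
\]
Locally uniformly in the parameters, $M=O(|t|^{-a})$ and the derivatives of $\ln M$ are $O(|t|)$. This justifies differentiating $\Psi$ under the integral once in $x$ and once in a parameter, in either order. Therefore
\begin{equation}\label{eq:partials}
\begin{aligned}
\partial_sd&=(u+v)h(0),&\qquad \partial_ad&=4\big(\kappa h(0)-H(0)\big),\\
\partial_sr&=-\tfrac12(u+v)h'(0),&\qquad \partial_ar&=2\big(H'(0)-\kappa h'(0)\big).
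\end{aligned}
\end{equation}
The formulas for $\partial_a$ also hold at $s=1$, where $v=\kappa=0$.

\smallskip
{\it Step 2. The Jacobian is positive.} Let $|s|<1$. Up to a shift, $h$ is the convolution of a gamma density and a reflected gamma density, both of shape $a+1>1$. Hence it is positive on $\R$. It is log-concave, since convolution preserves log-concavity \cite{Ibragimov}. It has a bounded continuous derivative, since its characteristic function is $O(|\omega|^{-2a-2})$. So $\lambda=h'/h$ is continuous and nonincreasing. In the Jacobian the terms with $\kappa$ cancel:
\begin{align*}
\Delta&:=\partial_ar\,\partial_sd-\partial_sr\,\partial_ad=2(u+v)\big(h(0)H'(0)-h'(0)H(0)\big)\\
&=2(u+v)h(0)\int_{-v}^u\int_0^\infty w(\xi)\,h(-\xi y)\,\sgn(\xi)\big[\lambda(-\xi y)-\lambda(0)\big]e^{-y}\dd y\dd\xi.
\end{align*}
The integrand is nonnegative. If it vanished almost everywhere, $\lambda$ would be constant on $\R$, which is impossible for a probability density. Thus $\Delta>0$. Also $\partial_sd>0$, by \eqref{eq:partials}.

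\smallskip
{\it Step 3. The gamma boundary.} Let $s=1$. Then $u=a^{-1/2}$ and $W=u(G-a)$ with $G\sim\Gamma(a+1,1)$. By \eqref{eq:AD} with $b=0$,
\begin{equation}\label{eq:boundary}
r(a,1)=2h(0)=\gamma(a),\qquad d(a,1)=1-2\PP(W<0)=\delta(a).
\end{equation}
Changing variables in the definition of $H$, we get
\[
H(x)=\int_0^\infty h(x-y)q(y)\dd y,\qquad q(y)=\int_0^u(u-\xi)e^{-y/\xi}\dd\xi.
\]
The function $q$ is positive, bounded and decreasing. The density $h$ is absolutely continuous with integrable derivative, and vanishes on $(-\infty,-ua]$. On $(-ua,0)$, the ratio $h'(x)/h(x)=a/(x+ua)-1/u$ is positive and decreasing. By \eqref{eq:partials},
\begin{equation}\label{eq:gamma-derivatives}
\delta'(a)=-4\int_0^{ua}h(-y)q(y)\dd y<0,\qquad \gamma'(a)=2\int_0^{ua}h'(-y)q(y)\dd y>0.
\end{equation}
From \eqref{eq:gamma}, $\delta(0+)=1$. As $a\to\infty$, the central limit theorem gives $\delta(a)\to0$, and Stirling's formula gives $\gamma(a)\to\sqrt{2/\pi}$. In particular, $\rho$ is well defined, continuous, and at most $\sqrt{2/\pi}$.

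\smallskip
{\it Step 4. Global inversion.} Fix $d_0\in(-1,1)$, and let $a_0=\delta^{-1}(|d_0|)$. As $s$ runs over $[-1,1]$, the function $d(a,s)$ increases strictly from $-\delta(a)$ to $\delta(a)$. Hence $d(a,s)=d_0$ has a solution $s(a)\in(-1,1)$ exactly when $a<a_0$, and this solution is unique. By the implicit function theorem it is $C^1$, and
\begin{equation}\label{eq:level}
\frac{\mathrm d}{\mathrm da}\,r(a,s(a))=\frac{\Delta}{\partial_sd}>0.
\end{equation}
It remains to find the limits at the two ends. As $a\to0$,
\[
r(a,s)\le(u+v)\,\E|G_1-a|\le2a(u+v)\le2\sqrt{2a}\to0.
\]
Now let $a\uparrow a_0$. If $d_0\ne0$, every limit point $s_0$ of $s(a)$ satisfies $d(a_0,s_0)=d_0=\pm\delta(a_0)$. This forces $s_0=\sgn d_0$, so that $r(a,s(a))\to\gamma(a_0)=\rho(d_0)$. If $d_0=0$, then $s(a)=0$, and $r(a,0)=e^{-L(a)}\to\sqrt{2/\pi}=\rho(0)$.

So $(a,s)\mapsto(r,d)$ is a bijection onto $\mathcal O$. It is a diffeomorphism because $\Delta>0$. The last assertion follows from \eqref{eq:back}.
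\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $Y_i=X_i-\mu$, and let $\varphi(y)$ be one of $|y|$, $y^2$, $y|y|$. Then $|\varphi(y-\varepsilon)-\varphi(y)|\le|\varepsilon|(1+2|y|+|\varepsilon|)$. Taking $\varepsilon=\overline Y$, we see from the strong law of large numbers that $(\overline X,\hat A,\hat V,\hat D)\to(\mu,A,V,D)$ almost surely. By Theorem~\ref{thm:inverse}, the sample is eventually feasible and $\hat\theta\to\theta$.

Each $\varphi$ is a linear combination of the entries of $g_2$. By Lemma~\ref{lemma:regular},
\[
\frac1N\sum_{i=1}^N\varphi(X_i-\overline X)=\frac1N\sum_{i=1}^N\varphi(Y_i)-\E[\varphi'(Y)]\,\overline Y+o_P(N^{-1/2}).
\]
The three values of $\E[\varphi'(Y)]$ are $\E[\sgn Y]$, $0$ and $2A$. The delta method, applied to the inverse of the moment map, now gives
\begin{equation}\label{eq:linear}
\hat\theta-\theta=\frac1N\sum_{i=1}^N\psi(X_i)+o_P(N^{-1/2}),\qquad \psi(X)=J^{-1}\zeta.
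\end{equation}
The central limit theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:feasible}]
The variable $Y^2$ has no exponential moment, so upward deviations of the empirical semivariances are not exponentially rare. We first show that they cannot destroy feasibility.

\smallskip
{\it Step 1.} In the notation of Step 3 above, $(h'/h)(-y)$ increases and $q(y)$ decreases on $(0,ua)$. Apply Chebyshev's integral inequality with weight $h(-y)$ to \eqref{eq:gamma-derivatives}, and then use \eqref{eq:boundary}:
\[
\frac{2\gamma'}{-\delta'}\le\frac{\int_0^{ua}h'(-y)\dd y}{\int_0^{ua}h(-y)\dd y}=\frac{h(0)}{\PP(W<0)}=\frac{\gamma}{1-\delta}.
\]
Thus $\gamma^2/(1-\delta)$ is nonincreasing. By \eqref{eq:gamma-derivatives}, $\gamma^2/(1+\delta)$ is increasing. For $x,y>0$, define
\[
B(x,y)=\sqrt{x+y}\;\rho\Big(\frac{x-y}{x+y}\Big).
\]
If $x>y$ and $a_0=\delta^{-1}((x-y)/(x+y))$, then
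\[
B(x,y)^2=2y\,\frac{\gamma(a_0)^2}{1-\delta(a_0)}=2x\,\frac{\gamma(a_0)^2}{1+\delta(a_0)}.
\]
Here $a_0$ decreases in $x$ and increases in $y$. The first expression shows that $B$ is nondecreasing in $x$, and the second that it is nondecreasing in $y$. By symmetry and continuity, this holds on all of $(0,\infty)^2$.

\smallskip
{\it Step 2.} Let $\hat V_\pm=(\hat V\pm\hat D)/2$. The sample is feasible if $\hat V_\pm>0$ and $\hat A<B(\hat V_+,\hat V_-)$. By Theorem~\ref{thm:inverse}, there is an $\varepsilon\in(0,\min(V_+,V_-))$ with $A+\varepsilon<B(V_+-\varepsilon,V_--\varepsilon)$. By Step 1, it suffices to have $\hat A\le A+\varepsilon$ and $\hat V_\pm\ge V_\pm-\varepsilon$.

Choose $\varepsilon'\in(0,\varepsilon/2)$ and $R<\infty$ such that $f_\pm(y)=\min\{(\pm y-\varepsilon')_+^2,R\}$ satisfy $\E f_\pm(Y)>V_\pm-\varepsilon/2$. If $|\overline Y|\le\varepsilon'$, then
\[
\hat A\le\frac1N\sum_{i=1}^N|Y_i|+\varepsilon',\qquad \hat V_\pm\ge\frac1N\sum_{i=1}^Nf_\pm(Y_i).
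\]
So the sample is feasible unless the sample average of one of $Y$, $|Y|$, $f_+(Y)$, $f_-(Y)$ differs from its mean by more than $\varepsilon'$. These four variables have exponential moments, and Chernoff's bound gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:symmetric}]
At $s=0$ we have $\E[\sgn Y]=D=0$ and $\partial_sr=\partial_ad=0$. Also $L'(a)<0$, by \eqref{eq:level}. Formulas \eqref{eq:AD} and \eqref{eq:partials} give $\partial_sd=r/\sqrt{2a}$. Differentiating $L(a)=\frac12\ln V-\ln A$ and \eqref{eq:back}, we find the components of $\psi$ in \eqref{eq:linear}:
\begin{equation}\label{eq:influence}
\begin{aligned}
\psi_a&=\frac1{L'(a)}\left(\frac{Y^2-V}{2V}-\frac{|Y|-A}A\right),&\qquad \psi_c&=2Y-\frac{Y|Y|}A,\\
\psi_b&=b\left(\frac{Y^2-V}V-\frac{\psi_a}a\right),&\qquad \psi_m&=Y+a\psi_c.
\end{aligned}
\end{equation}
The estimators of \cite{FGS} solve $L(a)=\frac12\ln\hat V-\ln\hat A$ and $ab=\hat V$, so their influence functions are also $\psi_a$ and $\psi_b$. These two are even in $Y$, while $\psi_c$ and $\psi_m$ are odd. This gives the block structure. The normal mixture representation gives
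\[
V=ab=\Lambda A^2,\qquad \E|Y|^3=(2+1/a)AV,\qquad \E[Y^4]=3(1+1/a)V^2,
\]
and the entries follow by substituting these moments into $\Sigma=\E[\psi\psi^T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
{\it Step 1. The matrices.} By Lemma~\ref{lemma:regular}, applied to $T_k$ and $T_{2k}$, the matrices $J_k$ and $\Omega_k$ are bounded and $\eta$-H\"older near $\theta$, with constants $\beta_k$.

By the normal mixture representation, the density of $Y$ is at least some $p_0>0$ on $[-1,1]$, uniformly for parameters near $\theta$. For a vector $x=(x_1^+,x_1^-,\ldots,x_k^+,x_k^-)^T$, it follows that
\[
x^T\Omega_kx\ge p_0\min_{x_0\in\R}\sum_\pm\int_0^1\Big(x_0+\sum_{j=1}^kx_j^\pm y^j\Big)^2\dd y.
\]
The orthonormal Legendre polynomial of degree $n$ on $[0,1]$ has coefficients of absolute value $\sqrt{2n+1}\binom nj\binom{n+j}j\le\sqrt{2n+1}\,8^n$. Expanding in this basis, we see that the coefficients of a polynomial of degree at most $k$ are bounded by $e^{Ck}$ times its $L^2[0,1]$ norm. Hence $\Omega_k$ is invertible and $\|\Omega_k^{-1}\|\le\beta_k$ near $\theta$.

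Next, $J_2$ is invertible. Indeed, suppose that $J_2e=0$. The first two entries of $T_2(\theta,z)$ differ by $\mu(\theta)-z$, so the derivative of $\mu$ in the direction $e$ is zero. By the chain rule, so is the derivative of $T_2(\theta,\mu(\theta))=(A/2,A/2,V_+,V_-)^T$. Thus $Je=0$, and $e=0$ by Theorem~\ref{thm:inverse}. Therefore every $J_k$ has rank four, and $\Sigma_k$ exists.

Let $\psi^{(k)}(X)=U_k(g_k(Y)-\E g_k(Y))$. For $l\ge k$, pad $U_k$ with zero columns to get a $4\times2l$ matrix $\tilde U$. Then $\tilde UJ_l=U_kJ_k$ is the identity, so
\[
\E\big[\psi^{(k)}(\psi^{(l)})^T\big]=\tilde U\Omega_l\Omega_l^{-1}J_l\Sigma_l=\Sigma_l,
\qquad \mathrm{Cov}(\psi^{(k)}-\psi^{(l)})=\Sigma_k-\Sigma_l.
\]
Thus $\Sigma_k$ decreases, and $\psi^{(k)}$ converges in $L^2$ to some $\psi^*$ with covariance matrix $\lim\Sigma_k$. Moreover, $\|\Sigma_k\|\le\|\Sigma_2\|$, which is bounded near $\theta$ by continuity. Applying the identity $P_1^{-1}-P_2^{-1}=P_1^{-1}(P_2-P_1)P_2^{-1}$ to both inverses in $U_k$, we conclude that $U_k$ is bounded and $\eta$-H\"older near $\theta$, with constants $\beta_k$.

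\smallskip
{\it Step 2. Linearization.} Both $\hat\theta-\theta$ and $\overline X-\mu$ are $O_P(N^{-1/2})$. By Lemma~\ref{lemma:regular}, and because $\eta\le1/2$, the bracket in \eqref{eq:corrected} equals
\[
Z_k(\overline X)+T_k(\theta,\overline X)-T_k(\hat\theta,\overline X)=Z_k(\mu)-J_k(\theta)(\hat\theta-\theta)+O_P(\beta_kN^{-(1+\eta)/2}).
\]
In particular, it is $O_P(\beta_kN^{-1/2})$. By Step 1, $U_k(\hat\theta)-U_k(\theta)=O_P(\beta_kN^{-\eta/2})$. Since $U_kJ_k$ is the identity, the term $\hat\theta-\theta$ cancels, and
\begin{equation}\label{eq:linear-k}
\sqrt N(\hat\theta_k-\theta)=\frac1{\sqrt N}\sum_{i=1}^N\psi^{(k)}(X_i)+O_P(\beta_kN^{-\eta/2}).
\end{equation}
For fixed $k$, this proves asymptotic normality. Comparing the case $k=2$ with \eqref{eq:linear} gives $\psi^{(2)}=\psi$ and $\Sigma_2=\Sigma$.

For $k=k_N$ we have $\beta_k=N^{o(1)}$, so the remainder in \eqref{eq:linear-k} still tends to zero. Replacing $\psi^{(k_N)}$ by $\psi^*$ changes the main term by a vector with second moment $\E|\psi^{(k_N)}-\psi^*|^2\to0$. It remains to prove that $\Sigma_k\to\Sigma_*$.

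\smallskip
{\it Step 3. The scores.} Write $p=p_\theta$ and $\ell_i=\partial_i\ln p_\theta$ for $i\in\{a,b,c,m\}$. The law of $(uG_1,vG_2)$ belongs to an exponential family. Its scores $S_a,S_b,S_c$ are affine combinations of $G_1$, $G_2$ and $\ln(G_1G_2)$. For $i\in\{a,b,c\}$ and any $\varphi$ of polynomial growth,
\[
\partial_i\E_\theta[\varphi(X)]=\E[\varphi(X)S_i].
\]
Taking $\varphi$ with compact support away from $m$ shows that $\ell_i(X)=\E[S_i\mid X]$. By Jensen's inequality, for some $\varepsilon>0$,
\begin{equation}\label{eq:exp-score}
\E\,e^{\varepsilon|\ell_i(X)|}<\infty,\qquad i\in\{a,b,c\}.
\end{equation}
For the location, \eqref{eq:density} and the identity $(y^\nu K_\nu(y))'=-y^\nu K_{\nu-1}(y)$ give
\[
\ell_m(x)=-\frac{p'(x)}{p(x)}=\frac cb+\alpha\sgn(x-m)\frac{K_{\nu-1}(\alpha|x-m|)}{K_\nu(\alpha|x-m|)}.
\]
We use the limiting forms of $K_\nu$ from \cite[Chapter 10]{NIST}. If $\nu\le0$, then $p$ is unbounded. If $\nu>0$, then $p$ is positive and absolutely continuous. The ratio of Bessel functions tends to $1$ at infinity. Near $m$, it is of exact order $|x-m|^{2\nu-1}$ for $0<\nu<1$, and bounded for $\nu\ge1$. Hence $p$ is absolutely continuous with $\int(p')^2/p<\infty$ if and only if $\nu>1/4$, that is, $a>3/4$.

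\smallskip
{\it Step 4. The limit of $\Sigma_k$.} Let $\mathcal H$ be the space of functions in $L^2(p)$ with mean zero. Let $\mathcal H_k$ be the span of the centered entries of $g_k(\cdot-\mu)$, and let $\Pi_k$ be the orthogonal projection onto it. The union of the $\mathcal H_k$ contains all centered polynomials. It is therefore dense in $\mathcal H$, because $X$ has an exponential moment.

Let $\ell_{i,k}$, for $i\in\{a,b,c,m\}$, be the components of $J_k^T\Omega_k^{-1}(g_k(\cdot-\mu)-\E g_k(Y))$. Then $\ell_{i,k}$ is the unique element of $\mathcal H_k$ such that
\[
\E[\varphi(X)\ell_{i,k}(X)]=\partial_i\E_\theta[\varphi(X)]\quad\text{for all }\varphi\in\mathcal H_k,
\]
where $\varphi$ is held fixed in the differentiation. For $i=m$, the right-hand side is $\E[\varphi'(X)]$. The Gram matrix of the four functions $\ell_{i,k}$ is $\Sigma_k^{-1}$, and $\psi^{(k)}=\Sigma_k(\ell_{i,k})_i$.

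For $i\in\{a,b,c\}$, Step 3 gives $\ell_{i,k}=\Pi_k\ell_i\to\ell_i$. In particular, $I_0$ dominates the corresponding block of $\Sigma_2^{-1}$ and is invertible. If $a>3/4$, integration by parts gives $\ell_{m,k}=\Pi_k\ell_m\to\ell_m$ as well. Then $\Sigma_k^{-1}$ increases to $I$, so $\Sigma_k\to I^{-1}$ and $\psi^*=I^{-1}(\ell_i)_i$.

Now let $a\le3/4$. Since $\ell_{m,k}=\Pi_k\ell_{m,l}$ for $l\ge k$, the norms $n_k=\|\ell_{m,k}\|$ are nondecreasing. We claim that $n_k\to\infty$. Otherwise $\ell_{m,k}$ converges to some $f\in\mathcal H$ with $\E[\varphi(X)f(X)]=\E[\varphi'(X)]$ for every polynomial $\varphi$. The functions $\E[e^{tX}f(X)]$ and $t\,\E[e^{tX}]$ are analytic in a strip around the imaginary axis and have the same Taylor series at zero, so they coincide. By uniqueness of Fourier transforms, $-p'=fp$ in the sense of distributions. Then $p$ is absolutely continuous and $\int(p')^2/p=\|f\|^2<\infty$, which contradicts Step 3.

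Put $e_k=\ell_{m,k}/n_k$. For $\varphi\in\mathcal H_l$ and $k\ge l$, we have $\E[\varphi(X)e_k(X)]=\E[\varphi'(X)]/n_k\to0$. By density, the unit vectors $e_k$ tend weakly to zero. So the Gram matrix $P_k$ of $(\ell_{a,k},\ell_{b,k},\ell_{c,k},e_k)$ tends to $\diag(I_0,1)$. With $R_k=\diag(1,1,1,1/n_k)$,
\[
\Sigma_k=R_kP_k^{-1}R_k\to\diag(I_0^{-1},0)=\Sigma_*.
\]
Likewise, $\psi^{(k)}=R_kP_k^{-1}(\ell_{a,k},\ell_{b,k},\ell_{c,k},e_k)^T$, so the first three components of $\psi^*$ are $I_0^{-1}(\ell_a,\ell_b,\ell_c)^T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
At $c=0$, the scores $\ell_a,\ell_b$ are even in $Y$, and $\ell_c,\ell_m$ are odd. The information matrices are thus block diagonal. By Step 4 above, $\psi_a^*$ and $\psi_b^*$ are linear combinations of $\ell_a$ and $\ell_b$. By \eqref{eq:exp-score}, their absolute values have finite exponential moments.

In contrast, since $L'(a)<0$, the coefficient of $Y^2$ in \eqref{eq:influence} is negative for $\psi_a$ and positive for $\psi_b$. As $\E[e^{\varepsilon Y^2}]=\infty$ for all $\varepsilon>0$, neither $|\psi_a|$ nor $|\psi_b|$ has an exponential moment. Hence, by Step 1 above,
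\[
\Sigma_{ii}-(\Sigma_*)_{ii}=\E[(\psi_i-\psi_i^*)^2]>0,\qquad i\in\{a,b\}.
\]
By Corollary~\ref{cor:symmetric}, this proves the claim for unknown $c$.

The linearization \eqref{eq:linear-k} uses only that the starting value is $\sqrt N$-consistent, and $J_k$ keeps full column rank when its $c$-column is deleted. So the proof of Theorem~\ref{thm:efficient}(2) applies to the model with $c=0$ known, with the score $\ell_c$ omitted. By parity, $\psi_a^*$ and $\psi_b^*$ are unchanged, and the limiting variance for $m$ is $1/I_{mm}$ if $a>3/4$ and $0$ otherwise. In the first case, the Cauchy--Schwarz inequality gives $1=(\E[Y\ell_m(X)])^2\le ab\,I_{mm}$. The inequality is strict, because $\ell_m$ is bounded at infinity and so is not proportional to $Y$.
\end{proof}

\end{document}
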